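# Weak Sinusoid Detection with Few-bit ADCs and Random Thresholds: The Exact Asymptotic SNR Loss Under Unknown Interfering Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu et al. derived the signal-to-noise ratio (SNR) loss $L_0$ of a few-bit receiver that seeks a weak sinusoid among strong ones, assuming that an oracle supplies the strong ones. We determine the loss $L$ when their amplitudes are unknown. The model has $N$ consecutive samples and $K$ interferers with known frequencies and i.i.d. complex Gaussian amplitudes. For all frequencies, $N/L\ge N/L_0-K$. Suppose further that the thresholds carry known i.i.d. offsets with a bounded, almost everywhere continuous density, and that every resolution cell contains $o(K)$ sums and differences of the frequencies. The latter holds with high probability for uniformly random frequencies when $1\ll K\ll N$. If $KL_0/N\to\kappa<\infty$ as the noise vanishes, then for every fixed bit-depth
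$$L/L_0\to\kappa/2+\sqrt{1+\kappa^2/4}.$$
For $\kappa>0$ and a known, uniformly drawn target frequency, the best asymptotic detection probability is the oracle formula with $L$ in place of $L_0$. For fixed thresholds, we prove the loss formula to first order in $\kappa$ under an additional incoherence condition.

**Index Terms.** Low resolution quantization, SNR loss, Rao test, weak signal detection, time-varying thresholds, cavity method.

## I. Introduction

A receiver with a few-bit analog-to-digital converter (ADC) cannot remove strong echoes by linear filtering. They decide which samples fall near a threshold, and when the noise is low only those samples are informative about a weak target. Zhu, Zhang, Zhang, Fang and Qu [1] measured this effect by an SNR loss and used it to predict detection probabilities. Their analysis treats the strong echoes as known, and their GNOMP algorithm comes close to the prediction in simulations with a few targets.

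A real receiver has to learn the strong echoes from the same informative samples, which become scarcer as the noise decreases. This raises two questions. When is the oracle prediction attainable, and what replaces it when it is not?

### A. Related Work

Earlier work falls into two groups. The first studies quantized receivers under interference. Jin et al. [2] evaluated numerically how a second target raises the one-bit loss, and Fu and Chi [3] derived Cramér–Rao bounds for quantized line spectra. Marti et al. [4] studied the limits of jammed communication with finite resolution. Xiao et al. [5] treated clutter that is weak at the ADC input. Known time-varying thresholds are a standard device in this literature [6] and are also simulated in [1].

The second group studies quantized regression with random matrices. For Gaussian matrices, error rates up to logarithms are given in [7], [8]. They change when the noise level falls to about the ratio of unknowns to samples. Exact formulas for i.i.d. matrices were obtained by the replica method [9] and by state evolution [10], and were proved at a fixed aspect ratio by Barbier et al. [11]. Our fixed point equation (7) is the formal limit of theirs at large oversampling and low noise. Their theorem does not apply here, because the sensing matrix is a Vandermonde matrix with diverging aspect ratio. Universality for nearly deterministic matrices is known for regularized least squares [12]. We know of no earlier proof of the exact loss for sinusoidal interference.

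Our proof uses the cavity method [13] together with log-concavity, a combination that goes back to [14]. It also uses a central limit theorem for projections in the tradition of Sudakov [15], derived from the Stein kernels of [16].

### B. Main Contributions

First, we show that each unknown interferer costs at most one unquantized sample, whatever the frequencies. Second, for random thresholds we find the exact limit of $L/L_0$ under a deterministic condition on the frequencies. Third, in the same setting we find the optimal detection probability and a Rao test that attains it. For fixed thresholds our result is weaker: it gives the first-order term and shows that the oracle loss is attained only when $\kappa=0$.

Section II gives the model. Sections III and IV state the results, Section V evaluates them, and Section VI concludes. The proofs are in the Appendix.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $Q_1$ for the Marcum function, and $\|\cdot\|_F$ for the Frobenius norm. Complex vectors are identified with real vectors of twice the length.

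## II. Problem Setup

Let $\mathbf a(\omega)=[1,e^{{\rm j}\omega},\dots,e^{{\rm j}(N-1)\omega}]^{\rm T}$. The receiver observes
$$\mathbf y=\mathcal Q_{\rm C}\big(\mathbf t+\boldsymbol\zeta+\mathbf a(\omega)x+\boldsymbol\epsilon\big),\qquad \boldsymbol\zeta=\sum_{k=1}^K\mathbf a(\omega_k)x_k, \tag{1}$$
and tests $\mathcal H_0:x=0$ against $\mathcal H_1:x\ne0$. The map $\mathcal Q_{\rm C}$ applies a $B$-bit quantizer $\mathcal Q$, with thresholds $\tau_1<\dots<\tau_{2^B-1}$, to real and imaginary parts. The noise is $\boldsymbol\epsilon\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$.

The frequencies $\omega_k$ are known. The amplitudes $x_k$ are unknown and i.i.d. $\mathcal{CN}(0,2/K)$, where the factor 2 only fixes the units. The offset vector $\mathbf t$ is known, and we consider two cases.

- *Fixed thresholds:* $\mathbf t=\mathbf 0$.
- *Random thresholds:* the $2N$ real entries of $\mathbf t$ are i.i.d. with a bounded, almost everywhere continuous density $\varrho$. A Gaussian or uniform density of any fixed width qualifies.

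Amplitudes, offsets and noise are independent.

Put $n=2N$, $d=2K$ and $s=\sigma/\sqrt2$. Under $\mathcal H_0$ the real form of (1) is
$$y_i=\mathcal Q(t_i+z_i+se_i),\qquad \mathbf z=\mathbf{Ug},$$
where $\mathbf g\in\mathbb R^d$ and $\mathbf e\in\mathbb R^n$ are standard Gaussian. The matrix $\mathbf U$ is the real form of $K^{-1/2}[\mathbf a(\omega_1),\dots,\mathbf a(\omega_K)]$. Its rows $\mathbf u_i^{\rm T}$ have unit norm, and we set $\mathbf G=\mathbf{UU}^{\rm T}$. Expectations are under $\mathcal H_0$.

Adding a signal $s\mathbf b$ to the input gives the likelihood ratio
$$\Lambda={\rm E}\big[e^{\mathbf b^{\rm T}\mathbf e-\|\mathbf b\|^2/2}\,\big|\,\mathbf t,\mathbf y\big].$$
The scores with and without the oracle are therefore
$$\boldsymbol\varphi={\rm E}[\mathbf e\mid\mathbf g,\mathbf t,\mathbf y],\qquad \mathbf f={\rm E}[\mathbf e\mid\mathbf t,\mathbf y].$$
Here $\boldsymbol\varphi$ is the vector of pseudo measurements in [1], and $\mathbf f$ is its posterior mean.

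The noncentrality parameter of the Rao test, averaged over $\omega$ and the phase of $x$, is $|x|^2{\rm E}\|\mathbf f\|^2/\sigma^2$. Without quantization or interference it is $2N|x|^2/\sigma^2$. As in [1], the SNR loss is the ratio of these parameters:
$$L_0=\frac{n}{{\rm E}\|\boldsymbol\varphi\|^2},\qquad L=\frac{n}{{\rm E}\|\mathbf f\|^2}. \tag{2}$$
Thus $L_0$ is the loss of [1] with its denominator averaged over the interference and offsets.

List the numbers $\pm\omega_k$ as $\theta_1,\dots,\theta_d$. Let $R$ be the largest number of ordered pairs $a\neq a'$ for which $\theta_a-\theta_{a'}$ lies in one arc of length $2\pi/N$. Thus $R$ counts the second-order intermodulation products in the most crowded resolution cell.

In the limit theorems, $\mathcal Q$ and $\varrho$ are fixed, and
$$N\to\infty,\qquad \sigma\to0,\qquad R/K\to0,\qquad KL_0/N\to\kappa\in[0,\infty). \tag{3}$$
The condition on $R$ forces $1\ll K\ll N$. Equally spaced frequencies violate it, but typical frequencies satisfy it.

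**Proposition 1.** *Let the $\omega_k$ be i.i.d. uniform on $[0,2\pi)$, with $K\to\infty$ and $K/N\to0$. Then $R/K\to0$ in probability. If also $K/\ln N\to\infty$, then $\max_{i\ne i'}|G_{ii'}|\to0$ in probability.*

*Proof.* See Appendix B.

## III. SNR Loss with Unknown Interfering Amplitudes

### A. Arbitrary Frequencies

The quantity $N/L$ is the number of unquantized samples that the record is worth.

**Proposition 2.** *For all frequencies, all $\sigma>0$ and either kind of thresholds,*
$$\frac N{L_0}-K\le\frac NL\le\frac N{L_0}. \tag{4}$$

*Proof.* See Appendix A.

Hence the oracle loss is accurate whenever $K\ll N/L_0$.

### B. Random Thresholds

Define
$$h(\alpha)=\frac{\phi^2(\alpha)}{\Phi(\alpha)\Phi(-\alpha)},\qquad c_0=\int h\approx1.806,\qquad \nu(z)=\sum_l\varrho(\tau_l-z),\qquad \bar\nu=\int\nu\phi .$$

**Theorem 1.** *For random thresholds and under (3),*
$$L_0\sim\frac{\sqrt2}{c_0\bar\nu\sigma} \tag{5}$$
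*and*
$$\frac L{L_0}\to r(\kappa):=\frac\kappa2+\sqrt{1+\frac{\kappa^2}4}. \tag{6}$$

*Proof.* See Appendix D.

The proof shows where (6) comes from. The error in predicting $z_i$ from the other samples acts as extra Gaussian noise of variance $v_0s^2$. By (5), the information per sample is inversely proportional to the noise amplitude, so the loss grows by the factor $\sqrt{1+v_0}$. This larger loss in turn determines the prediction error:
$$v_0=\kappa\sqrt{1+v_0}. \tag{7}$$
Solving gives $\sqrt{1+v_0}=r(\kappa)$. The quantizer and $\varrho$ enter only through $L_0$.

### C. Fixed Thresholds

**Theorem 2.** *Let $\mathbf t=\mathbf 0$. Assume (3) and $\max_{i\ne i'}|G_{ii'}|\to0$. There is an absolute constant $C_0$ such that*
$$\frac{\kappa}{2(1+C_0\kappa)}\le\liminf\Big(1-\frac{L_0}L\Big)\le\limsup\Big(1-\frac{L_0}L\Big)\le\frac{\kappa+\kappa^2}2 .$$

*Proof.* See Appendix E.

For small $\kappa$, every limit point of $L/L_0$ is therefore $1+\kappa/2+O(\kappa^2)$, in agreement with (6). In the terms of (4), each unknown sinusoid then costs half a sample. Under the hypotheses of either theorem, $L/L_0\to1$ if and only if $\kappa=0$.

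## IV. Detection Performance

The number of unknown amplitudes is comparable to the number of informative samples, so the classical asymptotics of the Rao test do not apply. The next result shows that $L$ nevertheless determines the detection probability from a single record. Define
$$Z_N=\sqrt{L/N}\;\mathbf a^{\rm H}(\omega)\mathbf f .$$
The statistic $|Z_N|^2$ is the simplified Rao statistic of [1], with $\mathbf f$ in place of $\boldsymbol\varphi$ and the normalization changed accordingly.

**Theorem 3.** *Assume random thresholds and (3) with $\kappa>0$. Let $\omega$ be uniform on $[0,2\pi)$, independent of everything else and known to the receiver. Let $x=\vartheta\sigma\sqrt{L/(2N)}$ with $\vartheta\in\mathbb C$ fixed. Then under $\mathcal H_0$,*
$$\ln\Lambda=\Re\{\vartheta^*Z_N\}-|\vartheta|^2/2+o_P(1),\qquad Z_N\Rightarrow\mathcal N(\mathbf 0,\mathbf I_2). \tag{8}$$
*For ${\rm P_{FA}}\in(0,1)$, the test $|Z_N|^2>-2\ln{\rm P_{FA}}$ has asymptotic false alarm probability ${\rm P_{FA}}$, and*
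$${\rm P_D}=Q_1\left(\sqrt{\frac{2N|x|^2}{\sigma^2L_0\,r(\kappa)}},\ \sqrt{-2\ln{\rm P_{FA}}}\right)+o(1). \tag{9}$$
*No test with the same asymptotic false alarm probability has a larger limiting detection probability averaged over the phase of $x$.*

*Proof.* See Appendix F.

The last assertion also covers receivers that do not know the interfering frequencies. For them (9) is an upper bound, strictly below the oracle formula.

## V. Numerical Examples

The excess loss in (6) is 0.22 dB at $\kappa=0.1$, 2.09 dB at $\kappa=1$, and 10.04 dB at $\kappa=10$.

Combining (5) and (6) gives the equivalent noise power
$$\sigma^2L\sim F_0+\sqrt{F_0^2+\frac{2\sigma^2}{c_0^2\bar\nu^2}},\qquad F_0=\frac{K}{c_0^2\bar\nu^2N}.$$
The oracle value $\sigma^2L_0$ is proportional to $\sigma$, whereas this expression never falls below $2F_0$.

One experiment in [1] uses $N=512$ and seven interferers of integrated SNR 30 dB, an interference-to-noise ratio of about 13.7. Take one bit and Gaussian amplitudes of the same mean power. The inequality $h(\alpha)\ge\frac2\pi e^{-\alpha^2/2}$ gives $L_0\le\frac\pi2\sqrt{14.7}$, so $KL_0/N<0.083$. By (4) the excess loss is below 0.4 dB, which is consistent with the agreement observed there.

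## VI. Conclusion

In the regime (3), the cost of not knowing the interfering amplitudes is governed by $\kappa$. For random thresholds it is exactly the factor $r(\kappa)$, and a Rao test attains the corresponding detection probability. We have not proved (6) for fixed thresholds beyond first order. We also leave open the case $KL_0/N\to\infty$ and the exact cost of unknown interfering frequencies.

## VII. Appendix

### A. Log-Concavity and the Proof of Proposition 2

We use two facts from [17]. Marginals of log-concave functions are log-concave (Prékopa's theorem). If $V\in C^2$ has a positive definite Hessian, then under the density proportional to $e^{-V}$,
$${\rm Var}\,F\le{\rm E}\big[\nabla F^{\rm T}(\nabla^2V)^{-1}\nabla F\big]. \tag{10}$$
By approximation, a Gaussian law with covariance $\mathbf C$ conditioned on a convex set satisfies the Poincaré inequality ${\rm Var}\,F\le{\rm E}[\nabla F^{\rm T}\mathbf C\nabla F]$. Applying this to exponential tilts shows that its centered linear functionals are sub-Gaussian, with the unconditioned variance as proxy.

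Let $\ell_i(a)=\ln{\rm P}_e\{\mathcal Q(t_i+sa+se)=y_i\}$, where $e\sim\mathcal N(0,1)$. At $a=z_i/s$ we have $\ell_i'=\varphi_i$ and
$$w_i:=-\ell_i''=1-{\rm Var}(e_i\mid\mathbf g,\mathbf t,\mathbf y)\in[0,1].$$
In particular ${\rm E}w_i=1/L_0$. The negative log posterior of $\mathbf g/s$ has Hessian $\mathbf H=s^2\mathbf I+\sum_iw_i\mathbf u_i\mathbf u_i^{\rm T}$, so $\sum_iw_i\mathbf u_i^{\rm T}\mathbf H^{-1}\mathbf u_i\le d$. By (10),
$$\frac n{L_0}-\frac nL=\sum_i{\rm E}\,{\rm Var}(\varphi_i\mid\mathbf t,\mathbf y)\le{\rm E}\sum_iw_i^2\mathbf u_i^{\rm T}\mathbf H^{-1}\mathbf u_i\le d-{\rm E}\sum_iw_i(1-w_i)\mathbf u_i^{\rm T}\mathbf H^{-1}\mathbf u_i. \tag{11}$$
The left side thus lies in $[0,d]$, which is (4). ∎

### B. The Frequency Condition

Call a random unit vector $\mathbf u\in\mathbb R^p$ a *$\beta$-design* if, for every real matrix $\mathbf A$,
$${\rm E}\big(\mathbf u^{\rm T}\mathbf{Au}-{\rm tr}\,\mathbf A/p\big)^2\le\beta\|\mathbf A\|_F^2/p .$$

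**Lemma 1.** *A uniformly chosen row of $\mathbf U$ is a $\beta$-design with $\beta=3R/K$. Moreover, $\|\mathbf G\|_F^2\le(1+\beta)n^2/d$.*

*Proof.* After a fixed unitary change of coordinates, the in-phase row at time $m$ is $d^{-1/2}(e^{{\rm j}m\theta_a})_a$. The quadrature row differs by fixed unimodular factors. In each channel,
$$\mathbf u^{\rm T}\mathbf{Au}-\frac{{\rm tr}\,\mathbf A}d=\frac1d\sum_{a\ne a'}c_{aa'}e^{{\rm j}m(\theta_a-\theta_{a'})},\qquad\sum|c_{aa'}|^2\le\|\mathbf A\|_F^2. \tag{12}$$
The large sieve [18] states that $\sum_{m=0}^{N-1}|\sum_kc_ke^{{\rm j}m\alpha_k}|^2\le2N\sum|c_k|^2$ when the $\alpha_k$ are $2\pi/N$-separated on the circle. The differences in (12) split into at most $3R$ such families. By Cauchy–Schwarz, the mean square of (12) is at most $6R\|\mathbf A\|_F^2/d^2$, as claimed.

Now take $\mathbf A=\mathbf U^{\rm T}\mathbf U/n-\mathbf I/d$, which has trace zero. Then $\|\mathbf A\|_F^2={\rm E}\,\mathbf u^{\rm T}\mathbf{Au}\le\sqrt{\beta/d}\,\|\mathbf A\|_F$. The second claim follows from $\|\mathbf G\|_F^2=n^2(1/d+\|\mathbf A\|_F^2)$. ∎

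*Proof of Proposition 1.* Every arc of length $2\pi/N$ is covered by two of $N$ fixed cells. Fix a cell and a choice of signs, and consider
$$\sum_{k<k'}\big(1\{\pm\omega_k\pm\omega_{k'}\in\text{cell}\}-1/N\big).$$
In its fourth moment, a product has mean zero if some index occurs only once. This leaves $O(K^4)$ products. Distinct summands are pairwise independent, so a product containing two of them has mean $O(N^{-2})$. The fourth moment is therefore $O(K^2/N+K^4/N^2)$.

By a union bound, the sum exceeds $\varepsilon K$ in some cell with probability $O(\varepsilon^{-4}(K^{-2}+N^{-1}))$. The subtracted mean is $o(K)$. For the terms $\pm2\omega_k$, Chebyshev's inequality gives the bound $O(\varepsilon^{-2}/K)$ in the same way. Hence $R/K\to0$.

Up to sign, each nonzero off-diagonal entry of $\mathbf G$ is the average of $\cos m\omega_k$ or $\sin m\omega_k$ over $k$, for some $0<m<N$. Hoeffding's inequality and a union bound give the last claim. ∎

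### C. Two Lemmas

For a law $\mu$ on $\mathbb R^p$, put $v={\rm tr}\,{\rm Cov}(\mu)/p$ and
$$\delta(\mu,\mathbf u)=\sup_\theta\,(1+|\theta|)^{-3}\Big|{\rm E}_\mu e^{{\rm j}\theta\mathbf u^{\rm T}(\mathbf X-{\rm E}_\mu\mathbf X)}-e^{-v\theta^2/2}\Big| .$$

**Lemma 2.** *Suppose that ${\rm Var}_\mu F\le c\,{\rm E}_\mu\|\nabla F\|^2$ for all smooth $F$, and that $\mathbf u$ is a $\beta$-design with $\beta\le1$. Then ${\rm E}_{\mathbf u}\delta(\mu,\mathbf u)\le C(\beta^{1/2}+p^{-1/4})$, where $C$ depends only on $c$.*

*Proof.* Center $\mathbf X$. We have $|{\rm E}X_kF|\le c\|\nabla F\|_{L^2}$. As in [16], the Riesz theorem gives a matrix function $\mathbf T(\mathbf X)$ with
$${\rm E}[\mathbf XF]={\rm E}[\mathbf T\nabla F],\qquad{\rm E}\|\mathbf T\|_F^2\le c^2p .$$
Let $F=e^{{\rm j}\theta\mathbf u^{\rm T}\mathbf X}$ and $\Gamma(\theta)={\rm E}F$. Then
$$\Gamma'=-\theta v\Gamma-\theta\,{\rm E}[(\mathbf u^{\rm T}\mathbf{Tu}-v)F]. \tag{13}$$
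Applying the defining identity to $X_kF$ and summing over $k$ gives
$${\rm E}[(\mathbf u^{\rm T}\mathbf{Tu}-v)F]={\rm E}\Big[\Big(\mathbf u^{\rm T}\mathbf{Tu}-\frac{{\rm tr}\,\mathbf T}p\Big)F\Big]+\frac{{\rm E}[(\|\mathbf X\|^2-pv)F]}p-\frac{{\rm j}\theta\,{\rm E}[\mathbf X^{\rm T}\mathbf{Tu}\,F]}p .$$
Bound each term using $|F|=1$, and then average over $\mathbf u$.

- The first term is at most $c\sqrt\beta$, by the design property.
- The second is at most $2c/\sqrt p$, by the Poincaré inequality.
- The design property for $\mathbf T^{\rm T}\mathbf T$ gives ${\rm E}\|\mathbf{Tu}\|^2\le2c^2\sqrt p$. So the third is at most $\sqrt2c^{3/2}|\theta|p^{-1/4}$.

Integrating (13) from $\Gamma(0)=1$ proves the lemma. ∎

**Lemma 3.** *Let $\psi$ be a centered random variable. Let $y$ be a discrete random variable that equals a constant $y^0$ on $\{|S|<|\alpha|\}$. Then*
$${\rm E}\big({\rm E}[\psi\mid y]\big)^2\le2\|\psi\|_4^2\min\{1,\|S\|_4^2/\alpha^2\}.$$

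*Proof.* Let $\mathcal E=\{y\ne y^0\}$, so that ${\rm P}(\mathcal E)^{1/2}\le\|S\|_4^2/\alpha^2$. If ${\rm P}(\mathcal E)>1/2$, Jensen's inequality suffices. Otherwise the values $y\ne y^0$ contribute at most ${\rm E}[\psi^21_{\mathcal E}]$. The value $y^0$ contributes $({\rm E}\psi1_{\mathcal E})^2/{\rm P}(\mathcal E^c)$, which obeys the same bound. Cauchy–Schwarz completes the proof. ∎

### D. Proof of Theorem 1

For $\kappa=0$, (6) follows from (4), and the derivation of (5) in Step 3 uses only $s\to0$. So assume $\kappa>0$. Constants $C$ may depend on $\mathcal Q$, $\varrho$, $\kappa$, the parameter $\eta$ below and the test function of Step 3.

**Step 1: side information.** Fix $\eta>0$. For $s^2<\eta$, write $\mathbf g=\bar{\mathbf g}+s\mathbf X$ with independent
$$\bar{\mathbf g}\sim\mathcal N(\mathbf 0,(1-s^2/\eta)\mathbf I),\qquad\mathbf X\sim\mathcal N(\mathbf 0,\mathbf I/\eta),$$
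and reveal $\bar{\mathbf g}$. Put $\bar z_i=\mathbf u_i^{\rm T}\bar{\mathbf g}$ and $\xi_i=\mathbf u_i^{\rm T}\mathbf X$.

Let $\langle\cdot\rangle$ and ${\rm Cov}$ refer to the law of $(\mathbf X,\mathbf e)$ given $(\bar{\mathbf g},\mathbf t,\mathbf y)$. This is a Gaussian conditioned on a polyhedron. Its $\mathbf X$-marginal $\mu$ has Poincaré constant $1/\eta$, and its $\mathbf e$-marginal has constant 1. Define
$$\mathbf f^\eta=\langle\mathbf e\rangle,\qquad\boldsymbol\Sigma={\rm Cov}(\mathbf X),\qquad v={\rm tr}\,\boldsymbol\Sigma/d\le1/\eta .$$

Put $\gamma_i=-{\rm Cov}(\xi_i,e_i)=-{\rm Cov}(\xi_i,\varphi_i)$. Since $\varphi_i$ is nonincreasing and 1-Lipschitz in $\xi_i$, we have $0\le\gamma_i\le1/\eta$. The negative log density of $\mu$ has gradient $\eta\mathbf X-\mathbf U^{\rm T}\boldsymbol\varphi$. Integration by parts against $\mathbf X-\langle\mathbf X\rangle$ gives, for every realization of the data,
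$$\eta v+\frac1d\sum_i\gamma_i=1. \tag{14}$$

**Step 2: deleting one sample.** Let $\mathcal F_i$ be generated by $\bar{\mathbf g}$ and $(t_{i'},y_{i'})_{i'\ne i}$. Define $\langle\cdot\rangle_i$, ${\rm Var}_i$, $\mu_i$ and $v_i$ by conditioning on $\mathcal F_i$. The same Poincaré inequalities hold for this law.

The full posterior is obtained by further conditioning on an event of probability $P_i={\rm P}(y_i\mid\mathcal F_i,t_i)$. With $\chi_i=1/P_i-1$, Cauchy–Schwarz gives
$$|\langle F\rangle-\langle F\rangle_i|^2\le\chi_i{\rm Var}_iF .$$
Apply this to linear functions, to $\|\mathbf X-\langle\mathbf X\rangle_i\|^2$, and to $e^{{\rm j}\theta\xi_i}$. We obtain
$$\|\mathbf f^\eta-\langle\mathbf e\rangle_i\|^2\le\chi_i,\qquad|v-v_i|\le C\big(\sqrt{\chi_i/d}+\chi_i/d\big), \tag{15}$$
and $|\delta(\mu,\mathbf u_i)-\delta(\mu_i,\mathbf u_i)|\le C(\sqrt{\chi_i}+\chi_i)$.

We have ${\rm E}[\chi_i\mid\mathcal F_i,t_i]=2^B-1$. Since $\varrho$ is bounded,
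$${\rm E}(1-P_i)\le2{\rm P}\{y_i\ne\mathcal Q(\bar z_i+t_i)\}\le Cs .$$
Thus $\chi_i\to0$ in probability, uniformly in $i$. From now on, let $i$ be uniform on $\{1,\dots,n\}$. Lemmas 1 and 2, applied to $\mu$, yield
$$\delta(\mu_i,\mathbf u_i)\to0\quad\text{in probability}. \tag{16}$$
The quantity in (16) does not depend on $t_i$. We may therefore use it for the rare values of $t_i$ that make sample $i$ informative. This is the purpose of the random thresholds.

**Step 3: one-sample averages.** Let $\Psi$ be a fixed bounded Lipschitz function of $(v,\|\mathbf f^\eta\|/\sqrt d)$. We claim that
$$\frac1d{\rm E}\Big[\Psi\sum_i\gamma_i\Big]={\rm E}\frac{\Psi v}{\kappa\sqrt{1+v}}+o(1),\qquad\frac1d{\rm E}\big[\Psi\|\mathbf f^\eta\|^2\big]={\rm E}\frac{\Psi}{\kappa\sqrt{1+v}}+o(1). \tag{17}$$

Put $\tilde\xi_i=\xi_i-\langle\xi_i\rangle_i$, $\hat z_i=\bar z_i+s\langle\xi_i\rangle_i$ and $S=\tilde\xi_i+e_i$. Then $y_i=\mathcal Q(\hat z_i+t_i+sS)$. Given $\mathcal F_i$, the variables $\tilde\xi_i,e_i,t_i$ are independent, and $\tilde\xi_i$ has fourth moment at most $C$.

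Let $(J_i,\psi)$ be either $(\gamma_i,\tilde\xi_i)$ or $((f_i^\eta)^2,e_i)$. In both cases $J_i\ge0$ and
$${\rm E}[J_i\mid\mathcal F_i,t_i]={\rm E}\big[\langle\psi\rangle\langle e_i\rangle\mid\mathcal F_i,t_i\big]. \tag{18}$$
In the first case this is the law of total covariance.

Let $\tau_l$ be the threshold nearest to $\hat z_i+t_i$, and set $\alpha=(\tau_l-\hat z_i-t_i)/s$. Changing variables from $t_i$ to $(l,\alpha)$ gives
$$\frac1s{\rm E}[\Psi J_i\mid\mathcal F_i]=\sum_l\int_{I_l}\varrho(\tau_l-\hat z_i-s\alpha)\,{\rm E}[\Psi J_i\mid\mathcal F_i,l,\alpha]\,{\rm d}\alpha,$$
where the intervals $I_l$ are deterministic and expand to $\mathbb R$. By (18) and Lemma 3, the integrand is bounded by $C/(1+\alpha^2)$. It therefore suffices to treat fixed $(l,\alpha)$, which we do in three parts.

First, let $\Psi_i$ be $\Psi$ evaluated at $(v_i,\|\langle\mathbf e\rangle_i\|/\sqrt d)$. This is $\mathcal F_i$-measurable, and (15) gives $|\Psi-\Psi_i|\le C\sqrt{\chi_i/d}$. The conditional second moment of $J_i$ is bounded, so replacing $\Psi$ by $\Psi_i$ costs $O(d^{-1/2})$.

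Second, take any sequence of conditional laws along which $\delta(\mu_i,\mathbf u_i)\to0$ and $v_i\to v'$. Then $\tilde\xi_i\Rightarrow\mathcal N(0,v')$. The other thresholds recede to infinity in units of $s$, so by the fourth moment bound the cells beyond them contribute $o(1)$. Hence (18) tends to its Gaussian value
$$\frac{{\rm E}[\psi1_{S>\alpha}]\,{\rm E}[e_i1_{S>\alpha}]}{{\rm P}(S>\alpha){\rm P}(S\le\alpha)}=\frac{{\rm Var}\,\psi}{1+v'}\,h\Big(\frac\alpha{\sqrt{1+v'}}\Big),$$
where ${\rm Var}\,\psi$ is $v'$ or 1. By (16) and compactness of $[0,1/\eta]$, (18) differs by $o_P(1)$ from this expression at $v'=v_i$. The integral of the expression over $\alpha$ is $c_0{\rm Var}\,\psi/\sqrt{1+v'}$.

Third, $\hat z_i-z_i\to0$ in probability and $z_i\sim\mathcal N(0,1)$. Almost everywhere continuity lets us replace the density factor by $\varrho(\tau_l-z_i)$.

We can now change $\Psi_i,v_i$ back to $\Psi,v$ by (15). Dominated convergence gives
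$$\frac1s{\rm E}[\Psi J_i]=c_0\,{\rm E}\Big[\frac{\Psi\,\tilde v}{\sqrt{1+v}}\cdot\frac1n\sum_{i'}\nu(z_{i'})\Big]+o(1),$$
with $\tilde v=v$ in the first case and $\tilde v=1$ in the second. By the Hermite expansion, the covariance of $\nu(z_i)$ and $\nu(z_{i'})$ is at most $C|G_{ii'}|$. Lemma 1 then shows that $n^{-1}\sum\nu(z_{i'})\to\bar\nu$ in $L^2$.

The same one-sample computation with $\mathbf g$ given, so that $\tilde\xi_i=0$, yields $1/L_0=s(c_0\bar\nu+o(1))$. This is (5). Hence $nsc_0\bar\nu/d\to1/\kappa$, and (17) follows.

**Step 4: the fixed point.** The function
$$F_\eta(v)=\frac v{\kappa\sqrt{1+v}}+\eta v-1$$
is strictly increasing, with a unique zero $v_\eta\in(0,1/\eta)$. Multiply (14) by $\Psi=F_\eta(v)$ and use (17). This gives ${\rm E}F_\eta(v)^2\to0$, so $v\to v_\eta$ in probability.

Put $j_\eta=1/(\kappa\sqrt{1+v_\eta})$. In the second part of (17), take $\Psi=1$ and then $\Psi=\tanh(\|\mathbf f^\eta\|/\sqrt d-\sqrt{j_\eta})$. For the second choice, $\Psi\cdot(\|\mathbf f^\eta\|^2/d-j_\eta)$ is nonnegative and its mean tends to zero. Therefore
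$${\rm E}\|\mathbf f^\eta\|^2/d\to j_\eta,\qquad\|\mathbf f^\eta\|^2/d\to j_\eta\ \text{ in probability}. \tag{19}$$

**Step 5: removing the side information.** We show that
$${\rm E}\|\mathbf f^\eta\|^2-{\rm E}\|\mathbf f\|^2={\rm E}\|\mathbf f^\eta-\mathbf f\|^2\le2\eta d\,{\rm E}v. \tag{20}$$
The equality holds because $\mathbf f={\rm E}[\mathbf f^\eta\mid\mathbf t,\mathbf y]$.

Fix $(\mathbf t,\mathbf y)$ and put $\mathbf Y=\bar{\mathbf g}/s$. With a signal $s\mathbf b$ added, the joint density of $(\mathbf Y,\mathbf y)$ is proportional to
$$e^{-V(\mathbf Y,\mathbf b)}=e^{-c\|\mathbf Y\|^2/2}\int_{\mathcal P}e^{-\eta\|\mathbf X'-\mathbf Y\|^2/2-\|\mathbf e'-\mathbf b\|^2/2}\,{\rm d}\mathbf X'{\rm d}\mathbf e',$$
where $c>0$ and the polyhedron $\mathcal P$ depends only on $(\mathbf t,\mathbf y)$. By Prékopa's theorem $V$ is jointly convex. At $\mathbf b=\mathbf 0$, we have $\nabla_{\mathbf b}V=-\mathbf f^\eta$ and
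$$V_{\mathbf{bb}}=\mathbf I-{\rm Cov}(\mathbf e),\qquad V_{\mathbf{bY}}=-\eta\,{\rm Cov}(\mathbf e,\mathbf X),\qquad V_{\mathbf{YY}}=(c+\eta)\mathbf I-\eta^2\boldsymbol\Sigma .$$
Applying (10) to the law of $\mathbf Y$ given $(\mathbf t,\mathbf y)$ bounds the left side of (20) by ${\rm E}\,{\rm tr}(V_{\mathbf{bY}}V_{\mathbf{YY}}^{-1}V_{\mathbf{Yb}})$.

Let $\mathbf q$ be a unit eigenvector of $\boldsymbol\Sigma$ with eigenvalue $\lambda\le1/\eta$. Convexity and $V_{\mathbf{bb}}\preceq\mathbf I$ give $\|V_{\mathbf{bY}}\mathbf q\|^2\le\mathbf q^{\rm T}V_{\mathbf{YY}}\mathbf q$. The bound ${\rm Cov}(\mathbf e)\preceq\mathbf I$ gives $\|V_{\mathbf{bY}}\mathbf q\|^2\le\eta^2\lambda$. So $\mathbf q$ contributes at most
$$\min\{1,\eta\lambda/(1-\eta\lambda)\}\le2\eta\lambda$$
to the trace. Summing over an eigenbasis proves (20).

By (19) and (20), all limit points of ${\rm E}\|\mathbf f\|^2/d$ lie in $[j_\eta-2\eta v_\eta,\,j_\eta]$. As $\eta\downarrow0$, $v_\eta$ increases to the solution $v_0$ of (7). Thus ${\rm E}\|\mathbf f\|^2/d\to1/(\kappa r(\kappa))$. Since ${\rm E}\|\boldsymbol\varphi\|^2/d\to1/\kappa$, (6) follows. ∎

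### E. Proof of Theorem 2

By (4) we may assume $\kappa>0$. Use the notation of Appendix A, with $w_i'=-\ell_i'''$.

**One-sample moments.** Each derivative of $\ell_i$ is a polynomial without constant term in the conditional Hermite moments ${\rm E}[{\rm He}_k(e_i)\mid z_i,y_i]$, $k\ge1$. Suppose $z_i$ is at distance $s|\alpha|$ from the thresholds. Splitting off the cell that contains $z_i$, as in Lemma 3, shows that each absolute moment of these variables is $O(e^{-\alpha^2/4})$.

Put $M=\phi/\Phi$ and $w(a)=M(a)(a+M(a))$. By dominated convergence,
$$s^{-1}{\rm E}w_i^k\to2\sum_l\phi(\tau_l)\int\Phi w^k\qquad(k\ge1),$$
and likewise for $w_i'^2$.

Let $I_{jk}=\int a^j\phi M^k$, and note that $M'=-w$. Integrating $(\phi M^2)'$ and $(a\phi M)'$ gives
$$3I_{12}+2I_{03}=0,\qquad I_{01}=2I_{21}+I_{12}.$$
Hence $\int\Phi w=I_{01}$ and $\int\Phi w^2=I_{21}+2I_{12}+I_{03}=I_{01}/2$. It follows that
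$$\frac{{\rm E}w_i^2}{{\rm E}w_i}\to\frac12,\qquad\frac{{\rm E}[w_i'^2+w_i^3]}{{\rm E}w_i^2}\to C_0, \tag{21}$$
where $C_0$ is an absolute constant.

**Pairs of samples.** Let $\psi_i$ be $w_i^2$ or $w_i(1-w_i)$. For $i\ne i'$, the density of $(z_i,z_{i'})$ converges uniformly to the product density. The two samples are independent given $\mathbf z$, so ${\rm E}[\psi_iw_{i'}]={\rm E}\psi_i\,{\rm E}w_{i'}+o(s^2)$, uniformly in the pair. Now
$$\mathbf u_i^{\rm T}\mathbf{Hu}_i=s^2+w_i+\sum_{i'\ne i}G_{ii'}^2w_{i'}.$$
With Lemma 1, this gives
$$\frac1n\sum_i{\rm E}[\psi_i\mathbf u_i^{\rm T}\mathbf{Hu}_i]\le{\rm E}[\psi_1w_1]+(1/\kappa+o(1)){\rm E}\psi_1. \tag{22}$$

**Upper bound.** In (11), use $\mathbf u_i^{\rm T}\mathbf H^{-1}\mathbf u_i\ge1/\mathbf u_i^{\rm T}\mathbf{Hu}_i$. Then apply Cauchy–Schwarz and (22) with $\psi_i=w_i(1-w_i)$. Dividing by $n/L_0$ and using (21), we get
$$\limsup\Big(1-\frac{L_0}L\Big)\le\kappa-\frac{1}{2(1+1/\kappa)}\le\frac{\kappa+\kappa^2}2 .$$

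**Lower bound.** Let $V$ be the negative log posterior of $\mathbf g/s$, and put $D_i=w_i'-w_i\mathbf u_i^{\rm T}\nabla V$. Integration by parts gives
$${\rm E}[D_i\mid\mathbf y]=0,\qquad{\rm E}[\varphi_iD_i]={\rm E}w_i^2,\qquad{\rm E}D_i^2={\rm E}[w_i'^2+w_i^2\mathbf u_i^{\rm T}\mathbf{Hu}_i].$$
By Cauchy–Schwarz,
$$\frac1n\sum_i{\rm E}\,{\rm Var}(\varphi_i\mid\mathbf y)\ge\frac{({\rm E}w_1^2)^2}{n^{-1}\sum_i{\rm E}D_i^2}.$$
Now (11), (21) and (22) give $\liminf(1-L_0/L)\ge1/(2C_0+2/\kappa)$. ∎

### F. Proof of Theorem 3

Here $\mathbf b=\vartheta\sqrt{L/N}\,\mathbf a(\omega)$, and we may take $\vartheta\ne0$. By Theorem 1, $b_i^2=O(1/d)$, $\|\mathbf b\|^2=O(1/s)$ and $ns\asymp d$. Let $\Lambda^\eta$ and $\Lambda^{\rm or}$ be the likelihood ratios when $\bar{\mathbf g}$ and $\mathbf g$, respectively, are revealed. Both $\Lambda$ and $\Lambda^\eta$ are conditional expectations of $\Lambda^{\rm or}$.

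**Step 1: second moment.** Let $s\alpha_i$ be the distance from $z_i+t_i$ to the thresholds. Apply Lemma 3 with $\psi=e^{b_ie_i-b_i^2/2}-1$. Given $(\omega,\mathbf g,\mathbf t)$, the chi-squared divergence of sample $i$ is at most $Cb_i^2/(1+\alpha_i^2)$. Averaging over the independent offsets gives
$${\rm E}(\Lambda^{\rm or})^2\le e^{Cs\|\mathbf b\|^2}=O(1).$$
So $\Lambda$ and $\Lambda^\eta$ are bounded in $L^2$, uniformly in $\eta$.

**Step 2: truncation.** Fix $\eta$ and $D\ge1$. Let $\mathcal A$ be the set of times at which $\bar z_i+t_i$ is within $Ds$ of a threshold in at least one channel. A subscript $\mathcal A$ keeps both coordinates at these times, $p=2|\mathcal A|$ in total, and sets the rest to zero.

Let $s\bar\alpha_i$ be the distance from $\bar z_i+t_i$ to the thresholds. The variable $\bar\alpha_i$ has density at most $Cs$ and is independent of $\xi_i$. Since $\alpha_i\ge\bar\alpha_i-|\xi_i|$,
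$${\rm E}\big[1\{\bar\alpha_i>D\}(1+\alpha_i^2)^{-1}\big]\le C_\eta s/D .$$
Let $\Lambda_{\mathcal A}$ be $\Lambda^\eta$ with $\mathbf b$ replaced by $\mathbf b_{\mathcal A}$. Step 1 with Pinsker's inequality, and Lemma 3 with Jensen's inequality, give
$${\rm E}|\Lambda^\eta-\Lambda_{\mathcal A}|\le C_\eta D^{-1/2},\qquad{\rm E}\|\mathbf f^\eta-\mathbf f^\eta_{\mathcal A}\|^2\le C_\eta d/D. \tag{23}$$

**Step 3: Lemma 2 with time and frequency interchanged.** Given $\bar{\mathbf g}$, times enter $\mathcal A$ independently, each with probability $O(d/N)$. As in Appendix D, the conditional mean number of coordinates with $\bar\alpha_i\le D$ is $(2D\bar\nu+o_P(1))ns$. Thus $p\asymp d$ with probability tending to one.

Let $R'$ be the largest multiplicity among differences of distinct entries of the list $(\pm m)_{m\in\mathcal A}$. We show that $R'=o_P(d)$. For a given difference, each time appears in a bounded number of pairs. So $R'\ge C(k+1)$ implies that $\mathcal A$ contains $k$ disjoint pairs of distinct times, among at most $2N$ candidates for that difference. With $k=\lceil\varepsilon d\rceil$, a union bound gives probability at most
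$$4N\Big(\frac{Cd}{\varepsilon N}\Big)^k\to0 .$$

Expand as in (12) and use Parseval's identity in $\omega$. This shows that $\mathbf b_{\mathcal A}/\|\mathbf b_{\mathcal A}\|$ is an $(R'/p)$-design in $\mathbb R^p$. Under $\mathcal H_0$ the posterior of $\mathbf e_{\mathcal A}$ does not depend on $\omega$, so Lemma 2 applies to it.

The covariance of this posterior has trace
$$\langle\|\mathbf e_{\mathcal A}\|^2\rangle-\|\mathbf f_{\mathcal A}^\eta\|^2=p-\|\mathbf f_{\mathcal A}^\eta\|^2+O_P(\sqrt d),$$
because $\mathcal A$ is independent of $\mathbf e$. Also $\|\mathbf b_{\mathcal A}\|^2=|\vartheta|^2Lp/n=O_P(1)$. The sub-Gaussian bound of Appendix A lets us pass from characteristic functions to moment generating functions. We conclude that
$$\ln\Lambda_{\mathcal A}=\ln\big\langle e^{\mathbf b_{\mathcal A}^{\rm T}\mathbf e-\|\mathbf b_{\mathcal A}\|^2/2}\big\rangle=\mathbf b^{\rm T}\mathbf f_{\mathcal A}^\eta-\frac{|\vartheta|^2L}{2n}\|\mathbf f_{\mathcal A}^\eta\|^2+o_P(1). \tag{24}$$

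**Step 4: the limit.** Parseval's identity, (20) and (23) give
$$\limsup_N{\rm E}\big(\mathbf b^{\rm T}(\mathbf f_{\mathcal A}^\eta-\mathbf f)\big)^2\le C_\eta/D+C\eta,$$
with $C$ independent of $\eta$. By (19), $L\|\mathbf f^\eta\|^2/n\to r(\kappa)/\sqrt{1+v_\eta}$ in probability, and this limit tends to 1 as $\eta\to0$.

Let $N\to\infty$, then $D\to\infty$, then $\eta\to0$ in (23) and (24). A diagonal argument gives a sequence $\eta_N\to0$ such that
$$\Lambda^{\eta_N}-\Xi\to0\ \text{ in probability},\qquad\Xi=\exp\big(\Re\{\vartheta^*Z_N\}-|\vartheta|^2/2\big).$$
The variable $\Xi$ is a function of $(\omega,\mathbf t,\mathbf y)$. It is tight because ${\rm E}|Z_N|^2=2$. By Step 1, the convergence holds in $L^1$ on each event $\{\Xi\le c\}$. Conditioning on $(\omega,\mathbf t,\mathbf y)$ gives $\Lambda-\Xi\to0$ in probability, which is the expansion in (8).

Since ${\rm E}\Lambda=1$ and $\Lambda$ is uniformly integrable, every weak limit $Z$ of $Z_N$ satisfies ${\rm E}e^{\Re\{\vartheta^*Z\}}=e^{|\vartheta|^2/2}$ for all $\vartheta$. Thus $Z\sim\mathcal N(\mathbf 0,\mathbf I_2)$. Changing measure by $\Lambda$ gives $Z_N\Rightarrow Z+\vartheta$ under $\mathcal H_1$. Together with Theorem 1, this proves the false alarm claim and (9).

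Finally, let $\pi_N\in[0,1]$ be any tests, and pass to a subsequence along which $(\pi_N,Z_N)\Rightarrow(\pi,Z)$ under $\mathcal H_0$. Their detection probabilities, averaged over the phase of $\vartheta$, converge to
$${\rm E}\big[\pi\,e^{-|\vartheta|^2/2}I_0(|\vartheta||Z|)\big].$$
The modified Bessel function $I_0$ is increasing. By the Neyman–Pearson lemma, thresholding $|Z|$ maximizes this expression subject to ${\rm E}\pi\le{\rm P_{FA}}$. ∎
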